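# A Short Proof of the Cube-Root Limits for a Monotone Density or Hazard Under Random Censoring

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A decreasing density or a monotone hazard rate can be estimated from randomly right censored data by maximum likelihood, or by the slope of the concave majorant (convex minorant) of the Kaplan–Meier or Nelson–Aalen estimator. Huang & Wellner (1995) showed that the two methods are asymptotically equivalent at a fixed interior point and have a common cube-root limit law. We give one short proof for all cases. We assume that the censoring distribution is continuous and that the monotone function has a non-zero derivative at the point. For hazards we also assume, as they do, that the support of the censoring time ends before that of the failure time. Finite-sample inequalities trap both estimators between the zeros of two ordered estimating functions, which in turn lie between two functionals of Poisson processes with the same limit. The limit law and the equivalence follow together.

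*Key words:* asymptotic equivalence, Chernoff distribution, Kaplan–Meier estimator, least concave majorant, monotone density, monotone hazard, Nelson–Aalen estimator, non-parametric maximum likelihood, Poisson process

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. failure times with distribution function $F$, density $f$, hazard rate $\lambda=f/(1-F)$ and cumulative hazard $\Lambda$. Let $Y_1,Y_2,\dots$ be i.i.d. censoring times, independent of the failure times, with distribution function $G$. One observes $T_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$ for $i\le n$. We consider three shape restrictions, with monotonicity always meant in the weak sense:

1. $f$ is decreasing;
2. $\lambda$ is increasing;
3. $\lambda$ is decreasing.

For uncensored data the non-parametric maximum likelihood estimators (NPMLEs) go back to Grenander (1956), and their pointwise limit laws to Prakasa Rao (1969, 1970). Groeneboom (1985) introduced the now standard device of rewriting an inequality for a slope as an inequality for the location of a maximum.

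Under censoring, the NPMLE $\hat f_n$ was introduced by Laslett (1982) and McNichols & Padgett (1982). Huang & Zhang (1994) characterized it, compared its integral with the Kaplan–Meier estimator, and found its limit law. The NPMLE $\hat\lambda_n$ was studied by Padgett & Wei (1980) and Mykytyn & Santner (1981).

Huang & Wellner (1995) proved that each NPMLE is asymptotically equivalent to the corresponding slope estimator, $\tilde f_n$ or $\tilde\lambda_n$. They expand a local process for each estimator, apply strong approximations, prove tightness of the inverse processes, and finish with a joint argmax theorem. For $\hat f_n$ they also use the results of Huang & Zhang and a theorem of Kiefer–Wolfowitz type. Lopuhaä & Nane (2013) extended the hazard results to the Cox model. General limit theorems for slope estimators are due to Anevski & Hössjer (2006) and Westling & Carone (2020); see also the survey by Durot & Lopuhaä (2018). These theorems concern one estimator at a time and require local weak convergence and fluctuation bounds for its primitive. The equivalence, and the implicit definition of $\hat f_n$, call for further arguments.

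Our aim is to replace these steps by three comparisons.

* The estimating functions of the two methods differ by a monotone weight, so Abel's inequality orders them.
* The implicit weight in the likelihood equations for $\hat f_n$, divided by the Kaplan–Meier estimator of $1-G$, is monotone. This traps $\hat f_n$ between the same two estimating functions.
* The estimating functions are monotone in the data. Random weights can therefore be replaced by deterministic ones, and the sample by a Poisson process, at a relative cost of order $n^{-2/5}$, which is negligible beside $n^{-1/3}$.

What remains is one calculation for a process with independent increments. No strong approximation, entropy bound, argmax theorem or joint weak convergence is needed. Nor do we need a local expansion of the Kaplan–Meier or Nelson–Aalen estimator, or any earlier limit theorem for a shape-constrained estimator.

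Section 2 states the results. Section 3 contains the finite-sample inequalities, section 4 the consistency statements, and section 5 the Poisson calculation. They are combined in section 6.

## 2. Main results

Assume throughout that $G$ is continuous. Write $\bar F=1-F$, $\bar G=1-G$ and $\bar H=1-H=\bar F\bar G$. Let $\tau_F,\tau_G,\tau_H$ be the right endpoints of the supports. Let $T_{(1)}<\dots<T_{(n)}$ be the ordered observations, with indicators $\delta_{(j)}$, and put $T_{(0)}=\delta_{(0)}=0$. Define

$$
N_n(t)=\frac1n\sum_{T_i\le t}\delta_i,\qquad C_n(t)=\frac1n\sum_{T_i\le t}(1-\delta_i),\qquad R_n(t)=\frac1n\#\{i:T_i\ge t\}.
$$

The Nelson–Aalen and Kaplan–Meier estimators are given by

$$
d\Lambda_n=dN_n/R_n,\qquad S_n(t)=1-\mathbb F_n(t)=\prod_{s\le t}\{1-\Delta\Lambda_n(s)\}.
$$

The estimator $\tilde f_n$ is the slope of the least concave majorant of $\mathbb F_n$ on $[0,T_{(n)}]$. The estimator $\tilde\lambda_n$ is the slope of the least concave majorant of $\Lambda_n$ on that interval if $\lambda$ is decreasing, and of its greatest convex minorant if $\lambda$ is increasing. At a fixed point the left and right slopes agree almost surely.

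The NPMLE $\hat f_n$ maximizes

$$
\int\log g\,dN_n+\int\log\Big(1-\int_0^s g\Big)\,dC_n(s) \tag{1}
$$

over decreasing $g\ge0$ with $\int g\le1$. Replacing $g$ by $g(T_{(j)})$ on each $(T_{(j-1)},T_{(j)}]$, and by $0$ after $T_{(n)}$, does not lower (1). As usual, $\hat f_n$ is taken to be a step function of this form.

The NPMLE $\hat\lambda_n$ has the value $z_j$ on $(T_{(j-1)},T_{(j)})$, where $(z_1,\dots,z_n)$ maximizes

$$
\sum_{j=1}^n(d_j\log z_j-e_jz_j),\qquad e_j=\int_{T_{(j-1)}}^{T_{(j)}}R_n(t)\,dt, \tag{2}
$$

over non-negative vectors that are monotone in the required direction. Huang & Wellner take $d_j=\delta_{(j)}/n$. For increasing hazards it is also common to use right continuous steps, which gives $d_j=\delta_{(j-1)}/n$. We allow either choice.

Let $\mathbf W$ be standard two-sided Brownian motion and $Z=\operatorname{argmax}_s\{\mathbf W(s)-s^2\}$. This maximizer is almost surely unique, and its law is symmetric and continuous (Groeneboom, 1989; Kim & Pollard, 1990).

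**Theorem 2.1**

*Let $f$ be decreasing and differentiable at $t_0\in(0,\tau_H)$, with $f'(t_0)<0$. Then $n^{1/3}\{\hat f_n(t_0)-\tilde f_n(t_0)\}\xrightarrow{p}0$, and for $f_n=\hat f_n$ or $\tilde f_n$,*

$$
n^{1/3}\left|\frac{2\bar G(t_0)}{f(t_0)f'(t_0)}\right|^{1/3}\{f_n(t_0)-f(t_0)\}\xrightarrow{d}2Z .
$$

**Theorem 2.2**

*Let $\tau_H=\tau_G<\tau_F$. Let $\lambda$ be increasing or decreasing, and differentiable at $t_0\in(0,\tau_H)$, with $\lambda'(t_0)\ne0$. Then $n^{1/3}\{\hat\lambda_n(t_0)-\tilde\lambda_n(t_0)\}\xrightarrow{p}0$, and for $\lambda_n=\hat\lambda_n$ or $\tilde\lambda_n$,*

$$
n^{1/3}\left|\frac{2\bar H(t_0)}{\lambda(t_0)\lambda'(t_0)}\right|^{1/3}\{\lambda_n(t_0)-\lambda(t_0)\}\xrightarrow{d}2Z .
$$

*Remark 2.1.* These statements contain theorems 2.1–2.3 of Huang & Wellner (1995). They assume a continuous derivative near $t_0$ and an absolutely continuous $G$, and their local limit theorem for densities also uses a Hölder condition on $G$. Positivity of $f(t_0)$ or $\lambda(t_0)$ is automatic, since a non-negative function cannot vanish at an interior point where its derivative is non-zero. □

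*Remark 2.2.* Several ingredients are borrowed.

* Lemma 3.1(c) is a form of Groeneboom's switching relation. The comparison of two one-sided extrema appears also in Cator (2011), and lemma 3.1(b) is Abel's inequality.
* The optimality conditions in sections 3.2 and 3.3 are known; see Robertson *et al.* (1988), Huang & Zhang (1994) and Huang & Wellner (1995, sect. 3). We derive them again in a few lines.
* Lemma 4.1(c) plays the role of Huang & Zhang's comparison of $\int\hat f_n$ with $\mathbb F_n$. Its proof uses the idea of Marshall's (1970) lemma.
* The dyadic bound in section 5 is the familiar one from Kim & Pollard (1990).
* Poisson representations were used for concave majorants by Groeneboom & Pyke (1983). De-Poissonization by monotonicity is a standard device; see e.g. Johansson (1998).

The contribution here is the common bracket of proposition 3.1 and its use in section 6. □

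## 3. Characterization of the estimators

We treat all cases together, in the following notation.

| problem | $\theta$ | $k$ | $A$ | $A_n$ | $k_n(t)$ |
|---|---|---|---|---|---|
| density | $f$ | $\bar G$ | $F$ | $\mathbb F_n$ | $R_n(t)/S_n(t-)$ |
| hazard | $\lambda$ | $\bar H$ | $\Lambda$ | $\Lambda_n$ | $R_n(t)$ |

In both rows the uncensored observations have sub-density $\theta k$, and $dA_n=dN_n/k_n$. Put $\sigma=1$ if $\theta$ is decreasing and $\sigma=-1$ if it is increasing. Write $\theta_0,\theta_0',k_0$ for the values of $\theta,\theta',k$ at $t_0$.

Fix $\tau\in(t_0,\tau_H)$. We work on the event that the $T_i$ are distinct, differ from $0$ and $t_0$, and satisfy $T_{(n)}>\tau$. Its probability tends to one.

In the density problem, $R_n$ and $S_n(\cdot-)$ are multiplied by the same factor at an uncensored observation. At a censored one only $R_n$ changes, by $-1/n$. Hence, for $t\le T_{(n)}$,

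$$
k_n(t)=1-\int_{[0,t)}\frac{dC_n}{S_n},\qquad S_n(t)k_n(t)=1-N_n(t)-C_n(t-). \tag{3}
$$

Thus in both problems $k_n$ is positive and decreasing on $[0,T_{(n)}]$.

### 3.1. Two ordered estimating functions

For $b>t_0$ and a finite signed measure $\mu$ on $(0,b]$, define

$$
D_b(\mu)=\sup_{t_0\le v\le b}\ \inf_{0\le u\le t_0}\mu(u,v]
=\sup_{t_0\le v\le b}\mu(0,v]-\sup_{0\le u\le t_0}\mu(0,u].
$$

This functional is positively homogeneous and increasing in $b$. We write $D$ for $D_{T_{(n)}}$.

**Lemma 3.1**

(a) *If $\mu\le\nu$, then $D_b(\mu)\le D_b(\nu)$.*

(b) *If $w$ is positive and decreasing on $[0,b]$, then $D_b(w\mu)\le w(t_0)D_b(\mu)$.*

(c) *Let $B$ be continuous and strictly increasing. Suppose that the least concave majorant of the curve $\{(B(t),\mu(0,t]):0\le t\le b\}$ is a polygon, with slope $c$ and no vertex at $B(t_0)$. Then $D_b(\mu-c\,dB)=0$.*

*Proof.* Part (a) is clear. For (b), assume $w(t_0)=1$, put $\nu=w\mu$, and note that $D_b(\mu)=\sup_v\mu(t_0,v]+\inf_u\mu(u,t_0]$. We have

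$$
\nu(t_0,v]=\int_0^1\mu\big((t_0,v]\cap\{w>y\}\big)\,dy,\qquad
\mu(u,t_0]=\int_0^1\nu\big((u,t_0]\cap\{1/w>y\}\big)\,dy .
$$

Each set inside these integrals is empty or an interval with $t_0$ as an endpoint. Hence $\sup_v\nu(t_0,v]\le\sup_v\mu(t_0,v]$ and $\inf_u\nu(u,t_0]\le\inf_u\mu(u,t_0]$. Adding gives (b).

For (c), the function $\mu(0,t]-cB(t)$ reaches its supremum, possibly as a left limit, at both ends of the edge above $B(t_0)$. These ends lie on opposite sides of $t_0$. □

For real $a$ define

$$
L_n(a)=D\big(\sigma(dN_n-a\,k_n\,dt)\big),\qquad
U_n(a)=k_n(t_0)\,D\big(\sigma(dN_n/k_n-a\,dt)\big).
$$

By lemma 3.1(a), both are decreasing functions of $\sigma a$. By lemma 3.1(b) with $w=k_n$,

$$
L_n(a)\le U_n(a). \tag{4}
$$

The next proposition is all that we need to know about the estimators.

**Proposition 3.1**

*Let $\theta_n$ be either $\hat\theta_n(t_0)$ or $\tilde\theta_n(t_0)$. Then*

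$$
L_n(\theta_n)\le 2/n\qquad\text{and}\qquad U_n(r_n\theta_n)\ge-2/n. \tag{5}
$$

*Here $r_n=1$, except that for $\theta_n=\hat f_n(t_0)$ we take $r_n=\rho(t_0)$, with $\rho$ defined in (6) below.*

For $\theta_n=\tilde\theta_n(t_0)$, lemma 3.1(c) with $\mu=\sigma\,dA_n$ and $B(t)=t$ gives $U_n(\theta_n)=0$. So (5) follows from (4). The two NPMLEs are treated next.

### 3.2. The NPMLE $\hat\lambda_n$

Let $z$ maximize (2), and put $P_j=\sum_{i\le j}d_i$ and $Q_j=\sum_{i\le j}e_iz_i$. Multiplying $z_1,\dots,z_j$ by $1+\sigma\varepsilon$ preserves the constraints for small $\varepsilon>0$. It also does so for small $\varepsilon<0$ if $j=n$ or $z_j\ne z_{j+1}$. Differentiating at $\varepsilon=0$ gives $\sigma P_j\le\sigma Q_j$, with equality in those cases.

Put $B_n(t)=\int_0^tR_n$. Let $V_n$ interpolate the values $V_n(0)=0$ and $V_n(T_{(j)})=P_j$ linearly in $B_n$. The polygon through the origin and the points $(B_n(T_{(j)}),\sigma Q_j)$ has slopes $\sigma z_j$, so it is concave. It lies above the curve $(B_n,\sigma V_n)$ and touches it at every vertex and at both ends. It is therefore the least concave majorant of that curve, and lemma 3.1(c) gives

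$$
D\big(\sigma(dV_n-\hat\lambda_n(t_0)R_n\,dt)\big)=0 .
$$

For either choice of $d_j$ we have $|V_n-N_n|\le1/n$. Hence $|L_n(\hat\lambda_n(t_0))|\le2/n$, and (5) follows from (4). □

### 3.3. The NPMLE $\hat f_n$

Here $\sigma=1$. Put $\hat F(t)=\int_0^t\hat f_n$ and $\hat S=1-\hat F$. Since (1) is finite at its maximum, $\hat f_n>0$ at uncensored observations and $\hat S>0$ at censored ones. In analogy with (3), define for $0\le t\le T_{(n)}$

$$
\hat k(t)=1-\int_{[0,t)}\frac{dC_n}{\hat S},\qquad \rho(t)=\frac{\hat k(t)}{k_n(t)}. \tag{6}
$$

Call $0$ and the jump points of $\hat f_n$ *knots*.

**Lemma 3.2**

*For $0\le t\le T_{(n)}$,*

$$
N_n(t)\le\int_0^t\hat f_n\hat k\qquad\text{and}\qquad\rho(t)\hat S(t)\le S_n(t), \tag{7}
$$

*with equality in both at every knot. Moreover, $\rho$ is decreasing and $\rho(0)=1$.*

*Proof.* The function

$$
g_\varepsilon=\frac{\hat f_n\,(1+\varepsilon1_{(0,t]})}{1+\varepsilon\hat F(t)}
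$$

is a decreasing sub-density for $\varepsilon\ge0$, and also for small $\varepsilon<0$ if $t$ is a knot. Its survival function at $s$ is $\{\hat S(s)+\varepsilon(\hat F(t)-\hat F(s))^+\}/\{1+\varepsilon\hat F(t)\}$. So the derivative of (1) along $g_\varepsilon$ at $\varepsilon=0$ is

$$
\Psi(t)=N_n(t)+\int_{[0,t)}\frac{\hat F(t)-\hat F(s)}{\hat S(s)}\,dC_n(s)-\hat F(t).
$$

It follows that $\Psi\le0$, with equality at knots.

By Fubini's theorem, $\Psi(t)=N_n(t)-\int_0^t\hat f_n\hat k$. If we instead write $\hat F(t)-\hat F(s)=\hat S(s)-\hat S(t)$ and use (3), we get $\Psi(t)=\hat S(t)\hat k(t)-S_n(t)k_n(t)$. This proves (7) and the cases of equality.

The step function $\rho$ changes only just after a censored observation $t<T_{(n)}$. There, by (7) and (3),

$$
\hat k(t+)=\hat k(t)-\frac1{n\hat S(t)}\le\rho(t)\Big\{k_n(t)-\frac1{nS_n(t)}\Big\}=\rho(t)k_n(t+).
$$

Thus $\rho(t+)\le\rho(t)$. □

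*Proof of (5) for $\hat f_n$.* Put $c=\hat f_n(t_0)$, and let $u$ be the last knot before $t_0$. Since $\hat k\le k_n$, and $0\le\hat f_n\le c$ after $u$, lemma 3.2 gives

$$
N_n(v)-N_n(u)\le\int_u^v\hat f_n\hat k\le c\int_u^vk_n\qquad\text{for } t_0\le v\le T_{(n)}.
$$

Hence $L_n(c)\le0$.

If $\rho(t_0)c\le0$, then trivially $U_n(\rho(t_0)c)\ge0$. Otherwise there is a first knot $v\in(t_0,T_{(n)}]$. For every $t\le t_0$, lemma 3.2 gives

$$
\mathbb F_n(v)-\mathbb F_n(t)\ge\rho(t)\hat S(t)-\rho(v)\hat S(v)\ge\rho(t_0)\{\hat S(t)-\hat S(v)\}\ge\rho(t_0)\,c\,(v-t).
$$

Again $U_n(\rho(t_0)c)\ge0$. This completes the proof of proposition 3.1. □

## 4. Consistency

Write $\|\cdot\|_0^b$ for the supremum norm on $[0,b]$. We use the bound $\|R_n-\bar H\|_0^\infty=O_p(n^{-1/2})$ for the empirical distribution function, and two classical facts about the Kaplan–Meier estimator. For continuous $F$ and $G$ and $\tau<\tau_H$,

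$$
\varepsilon_n:=\|\mathbb F_n-F\|_0^\tau=O_p(n^{-1/2}),\qquad \|\mathbb F_n-F\|_0^{T_{(n)}}\xrightarrow{p}0. \tag{8}
$$

The first is due to Breslow & Crowley (1974, th. 5). For the second see Wang (1987) or Stute & Wang (1993). Neither involves a shape restriction.

Since $\theta$ is monotone and $\theta_0'\neq0$, we have $\sigma(\theta(t)-\theta_0)<0$ for all $t>t_0$. In particular,

$$
\gamma:=\int_{t_0}^\tau\sigma(\theta_0-\theta(t))\,dt>0 .
$$

**Lemma 4.1**

*Under the hypotheses of theorem 2.1 or theorem 2.2, the following hold.*

(a) $\|k_n/k-1\|_0^\tau=O_p(n^{-1/2})$.

(b) *If $a_n\to\theta_0$, then with probability tending to one $D$ may be replaced by $D_\tau$ in the definition of $U_n(a_n)$.*

(c) *In the density problem, $\rho(t_0)=1-O_p(n^{-1/2})$.*

*Proof.* Part (a) follows from the bounds just quoted, since $\bar H(\tau)>0$.

For (b), we first note that $\|A_n-A\|_0^{T_{(n)}}\xrightarrow{p}0$. For densities this is (8). For hazards, write

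$$
\Lambda_n(t)-\Lambda(t)=\int_0^t\Big\{\frac1{S_n(s-)}-\frac1{\bar F(s)}\Big\}\,d\mathbb F_n(s)+\int_0^t\frac{d(\mathbb F_n-F)}{\bar F},
$$

integrate the last term by parts, and use (8) and $\bar F(\tau_H)>0$.

For large $n$, $\sigma(\theta-a_n)$ is negative beyond $\tau$. Hence, uniformly in $\tau<v\le T_{(n)}$,

$$
\sigma\{A_n(v)-A_n(t_0)-a_n(v-t_0)\}\le\int_{t_0}^\tau\sigma(\theta-a_n)\,dt+o_p(1)=-\gamma+o_p(1).
$$

The left side is zero at $v=t_0$. So with probability tending to one, points $v>\tau$ do not affect the supremum in $D$.

For (c), consider the increasing concave function

$$
\phi(t)=\varepsilon_n+\int_0^t\max\{f(s),f(t_0)\}\,ds .
$$

It equals $F+\varepsilon_n$ on $[0,t_0]$. It is at least $F+\varepsilon_n$ everywhere, and at least $F+\gamma$ beyond $\tau$. By (8), $\mathbb F_n\le\phi$ on $[0,T_{(n)}]$ with probability tending to one.

At a knot, $S_n=\rho\hat S\le\hat S$, so on that event $\hat F\le\mathbb F_n\le\phi$ there. Since $\hat F$ is linear between knots and constant after the last one, $\hat F\le\phi$ everywhere. Thus $\hat S\ge\bar F-\varepsilon_n$ on $[0,t_0]$. When also $\varepsilon_n<\bar F(t_0)$, (3) and (6) give

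$$
0\le k_n(t_0)\{1-\rho(t_0)\}=\int_{[0,t_0)}\Big(\frac1{\hat S}-\frac1{S_n}\Big)\,dC_n
\le\frac{2\varepsilon_n}{\bar F(t_0)^2-\varepsilon_n^2}.
$$

Now apply (8) and part (a). □

## 5. A local convergence theorem

For $x\in\mathbb R$ put

$$
J(s)=\sqrt{\theta_0k_0}\,\mathbf W(s)-\tfrac12k_0|\theta_0'|s^2-k_0xs,\qquad
\Delta(x)=\sup_{s\ge0}J(s)-\sup_{s\le0}J(s).
$$

Complete the square, and use the stationary increments and scaling of $\mathbf W$. This shows that $J$ has an almost surely unique maximizer, distributed as $(\kappa Z-x)/|\theta_0'|$, where

$$
\kappa=\big(4\theta_0|\theta_0'|/k_0\big)^{1/3}.
$$

Since $\Delta(x)$ has the sign of this maximizer,

$$
P\{\Delta(x)>0\}=P(\kappa Z>x),\qquad P\{\Delta(x)<0\}=P(\kappa Z<x). \tag{9}
$$

We need Donsker's theorem in the following form (Ethier & Kurtz, 1986, ch. 7, th. 1.4). Consider centred processes on $[0,K]$ that start at zero and have independent increments. Suppose that their jumps are bounded by constants tending to zero, and that their variance functions are continuous and converge to $\alpha^2s$. Then the processes converge weakly to $\alpha\mathbf W$.

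**Proposition 5.1**

*Let $\Pi_m$ be a Poisson process on $(0,\tau]$ with intensity $m\theta k$. Let $w$ be positive and continuous on $[0,\tau]$, with $w(t_0)=1$. If $m\to\infty$ and $\sigma m^{1/3}(b_m-\theta_0)\to x$, then*

$$
m^{2/3}D_\tau\big(\sigma w\,(d\Pi_m/m-b_mk\,dt)\big)\xrightarrow{d}\Delta(x).
$$

*Proof.* Let $\mu_m$ be the measure inside $D_\tau$, and put $h=m^{-1/3}$. For $s$ with $t_0+hs\in[0,\tau]$, define

$$
J_m(s)=h^{-2}\{\mu_m(0,t_0+hs]-\mu_m(0,t_0]\}.
$$

The variable in the proposition is $\sup_{s\ge0}J_m(s)-\sup_{s\le0}J_m(s)$.

The process $M_m=J_m-EJ_m$ has independent increments and jumps of size $O(h)$. Also

$$
EJ_m(s)=\int_0^s(wk)(t_0+hy)\,\frac{\sigma\{\theta(t_0+hy)-b_m\}}{h}\,dy,\qquad
\operatorname{Var}J_m(s)=\frac1h\left|\int_{t_0}^{t_0+hs}w^2\theta k\,dt\right|.
$$

These converge, uniformly on compacts, to $EJ(s)$ and $\theta_0k_0|s|$. Apply Donsker's theorem to the two independent halves of $M_m$; making the left half right continuous in $|s|$ changes it by only $O(h)$. We obtain $J_m\Rightarrow J$ on every $[-K,K]$. Hence the assertion holds when both suprema are restricted to $|s|\le K$.

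It remains to remove this restriction. Below, $c_1,c_2,\dots$ are positive constants that do not depend on $m$ or $K$. The function $\theta$ is monotone and integrable on $(0,\tau]$, and $\theta_0'\ne0$. Therefore

$$
\frac{\sigma(\theta(t)-\theta_0)}{t-t_0}\le-c_1,\qquad\left|\int_{t_0}^t\theta\right|\le c_2|t-t_0|\qquad\text{for all } t\in(0,\tau],\ t\ne t_0 .
$$

So $\operatorname{Var}J_m(s)\le c_3|s|$ for all $s$. Also $EJ_m(s)\le-c_4s^2$ for $|s|\ge K$, once $K$ is large. By Kolmogorov's maximal inequality,

$$
P\Big\{\sup_{|s|\ge K}J_m(s)\ge0\Big\}
\le\sum_{j\ge0}P\Big\{\sup_{|s|\le2^{j+1}K}|M_m(s)|\ge c_4\,4^jK^2\Big\}
\le\sum_{j\ge0}\frac{c_5\,2^jK}{16^jK^4}\le\frac{2c_5}{K^3}.
$$

The same argument applies to $J$. Since $J_m(0)=J(0)=0$, restricting to $|s|\le K$ changes the suprema with probability $O(K^{-3})$, uniformly in $m$. Letting $K\to\infty$ completes the proof. □

## 6. Proof of theorems 2.1 and 2.2

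Let $\xi_n^-$ and $\xi_n^+$ be the smaller and the larger of

$$
\sigma n^{1/3}\{\hat\theta_n(t_0)-\theta_0\}\qquad\text{and}\qquad\sigma n^{1/3}\{\tilde\theta_n(t_0)-\theta_0\}.
$$

Fix $x\in\mathbb R$, and put

$$
\eta=\sigma n^{-2/5},\qquad a=\theta_0+\sigma xn^{-1/3},\qquad a'=(1-\eta)a .
$$

Take $n$ large enough that $a,a'>0$. By lemma 4.1(c), $r_n\ge1-|\eta|$ with probability tending to one. On that event, proposition 3.1 and the monotonicity of $L_n$ and $U_n$ give

$$
L_n(a)>2/n\ \Longrightarrow\ \xi_n^->x,\qquad\qquad U_n(a')<-2/n\ \Longrightarrow\ \xi_n^+<x. \tag{10}
$$

Let $\nu^\pm$ be Poisson variables with means $m^\pm=n(1\pm\eta)$, independent of the infinite sequence $(T_i,\delta_i)$. Let $\Pi^\pm$ count the uncensored observations among the first $\nu^\pm$ terms of the sequence. Each $\Pi^\pm$ is a Poisson process with intensity $m^\pm\theta k$.

Since $|m^\pm-n|=n^{3/5}$, Chebyshev's inequality shows that $\sigma\nu^-\le\sigma n\le\sigma\nu^+$ with probability tending to one. Together with lemma 4.1(a), this shows that with probability tending to one, on $(0,\tau]$,

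$$
\sigma\,d\Pi^-\le\sigma n\,dN_n\le\sigma\,d\Pi^+,\qquad \sigma(1-\eta)k\le\sigma k_n\le\sigma(1+\eta)k .
$$

Put $q=(1+\eta)/(1-\eta)$. We use $D\ge D_\tau$ for $L_n$, lemma 4.1(b) for $U_n$, and lemma 3.1(a) for both. With probability tending to one,

$$
\begin{aligned}
L_n(a)&\ \ge\ (1-\eta)\,D_\tau\Big(\sigma\Big(\frac{d\Pi^-}{m^-}-qa\,k\,dt\Big)\Big),\\
U_n(a')&\ \le\ q\,\frac{k_n(t_0)}{k_0}\,D_\tau\Big(\sigma\frac{k_0}{k}\Big(\frac{d\Pi^+}{m^+}-\frac{a'}{q}\,k\,dt\Big)\Big).
\end{aligned}
$$

Both $qa$ and $a'/q$ equal $\theta_0+\sigma xn^{-1/3}+O(n^{-2/5})$. Apply proposition 5.1 with $w=1$ and with $w=k_0/k$. Each right side, multiplied by $n^{2/3}$, converges in distribution to $\Delta(x)$. Since $n^{2/3}\cdot2/n\to0$, (9) and (10) yield

$$
\liminf_{n\to\infty}P(\xi_n^->x)\ge P(\kappa Z>x),\qquad
\liminf_{n\to\infty}P(\xi_n^+<x)\ge P(\kappa Z<x).
$$

The two events on the left are disjoint, and the two bounds add up to one. Hence both bounds are limits, and

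$$
P(\xi_n^-\le x\le\xi_n^+)\to0 . \tag{11}
$$

As $x$ was arbitrary, $\xi_n^-$ and $\xi_n^+$ both converge in distribution to $\kappa Z$. So does each of the two normalized errors. Since $Z$ is symmetric and $\kappa Z=|\theta_0\theta_0'/(2k_0)|^{1/3}\,2Z$, these are the stated limit laws.

Finally, fix $\varepsilon,K>0$. If $\xi_n^+-\xi_n^->\varepsilon$ and $|\xi_n^-|\le K$, then $[\xi_n^-,\xi_n^+]$ contains one of the finitely many multiples of $\varepsilon$ in $[-K,K+\varepsilon]$. By (11) and the tightness of $\xi_n^-$,

$$
n^{1/3}\,|\hat\theta_n(t_0)-\tilde\theta_n(t_0)|=\xi_n^+-\xi_n^-\xrightarrow{p}0 . \qquad\square
$$
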